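# Throughput-Smoothness Trade-offs of Linear Codes for Two-User Multicast: The Exact Region up to Odds Ratio Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts an ordered packet stream to two users over a memoryless erasure channel with instantaneous feedback. It sends one linear combination of whole packets per slot. Joshi, Kochman and Wornell analyzed the throughput and smoothness of in-order delivery for a family of such codes. We bound all of them. Let $b>0$ and $c\ge b$ be the probabilities that a slot reaches only the weaker user and only the stronger user, respectively. For $c\le 3b$ we determine the four-dimensional throughput-smoothness region exactly. For $c>3b$ we determine it up to an additive error of at most $1/243$ in one coordinate. Codes that combine only the users' earliest missing packets attain the whole region if and only if $c\le 2b$. Beyond this threshold, it pays to send later packets in advance.

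## I. Introduction

Many streaming applications can use a packet only after all earlier packets have arrived. They need a high rate of in-order delivery, and they need deliveries to be frequent. With one user and instantaneous feedback, retransmission is best in both respects. With two users, the packet that one is waiting for may be old or premature for the other.

Joshi, Kochman and Wornell [1] measured this conflict by the throughput and the smoothness index of each user. They analyzed fixed-priority, greedy and threshold codes. Their optimality claims rest on a structural proposition, restated for a delay exponent in [2]: the source need only combine the users' *required* packets, that is, their earliest missing ones. The argument for it compares transmissions within one slot, and does not give a bound on all codes.

Network coding with feedback for multicast is also studied in [3], [4]. In-order delivery rates of particular codes for unequal channels are analyzed in [5], [6]. The authors of [7] allow packets other than the required ones. They use a different cost, for which they give a dynamic program and a heuristic. Capacity with feedback is treated in [8] for private messages and in [9] for nested messages. These capacity results do not address smoothness.

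The main contribution of this paper is Theorem 1, which applies to every linear code in the two-user model of [1]. It is stated in terms of $c/b$, which for independent erasures is the odds ratio of the two success probabilities.

- For $c/b\le3$, and under a weaker explicit condition, it gives the exact throughput-smoothness region.
- For the remaining channels, it gives the region up to $1/243$ in the smoothness index of the stronger user.
- It shows that the structural proposition of [1] gives the right region if and only if $c/b\le2$.

In Section III we treat equal throughputs, introduce a prefetching code and prove the main converse. In Section IV we treat unequal throughputs. In Section V we combine the two cases and compare the result with [1].

## II. Preliminaries

### A. System Model

The source holds packets $s_1,s_2,\dots$ over an arbitrary field. In each slot it sends one linear combination of finitely many of them. The coefficients are known to the users. They may depend on all past erasures and on private randomness. A user delivers a packet as soon as that packet and all earlier ones are decodable.

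Independently across slots, a transmission reaches both users with probability $a$, only $U_1$ with probability $b$, and only $U_2$ with probability $c$. We assume $0<b\le c$ throughout. Erasures may be correlated across the users. Put
$$p_1=a+b,\qquad p_2=a+c,\qquad u=a+b+c,$$
$$x=c/p_1,\qquad y=b/p_2,\qquad z=x-y,\qquad \rho=y/x .$$
We often use the relations
$$\frac u{p_1}=1+x,\qquad \frac u{p_2}=1+y,\qquad z=\frac{(c-b)u}{p_1p_2},\qquad xy\le1. \tag{1}$$

### B. Performance Metrics

Let $r_i(n)$ be the index of the earliest packet that $U_i$ cannot decode after $n$ slots. We call $s_{r_i}$ its required packet. A *required-packet code* sends only combinations of $s_{r_1}$ and $s_{r_2}$.

**Definition 1 (Throughput and Smoothness [1]).** The throughput and smoothness index of $U_i$ are the limits in probability
$$\tau_i=\lim_{n\to\infty}\frac{r_i(n)}n,\qquad \sigma_i=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf 1[r_i(k)>r_i(k-1)]. \tag{2}$$

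We consider codes for which these limits exist and are constants. Clearly $\sigma_i\le\tau_i\le p_i$.

**Definition 2 (Region).** The region $\mathcal R$ is the closure of the set of nonnegative vectors that are dominated, coordinate by coordinate, by the tuple $(\tau_1,\sigma_1,\tau_2,\sigma_2)$ of some code.

**Definition 3 (Loss Vector).** A tuple with $\tau_1=\tau_2=\tau>0$ has loss vector $X=(X_0,X_1,X_2)$, where
$$X_0=u\Big(\frac1\tau-\frac1{p_1}\Big),\qquad X_i=\frac u{p_i}\Big(1-\frac{\sigma_i}\tau\Big)\quad(i=1,2). \tag{3}$$

The loss vector of a code is nonnegative. If $X\ge X'$, then the tuple with loss $X'$ dominates the tuple with loss $X$.

### C. Structure of Linear Codes

We describe an arbitrary code using the idea of seen packets from [4], in the form used in [2]. Let $V_i$ be the span of the coefficient vectors received by $U_i$, and let $V_0=V_1+V_2$. The *top* of a vector is its largest index with a nonzero coefficient. The zero vector has top $0$. For $i=0,1,2$, let $P_i$ be the set of tops of the nonzero vectors in $V_i$. Let $m$ be the least positive integer outside $P_0$.

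**Definition 4 (Targets).** When the source sends the vector $\mathbf v$, the target $j_i$ is the least top in $\mathbf v+V_i$, for $i=0,1,2$. The slot is *fresh* if $j_0>0$, and *stale* otherwise.

**Claim 1 (Effect of a Slot).** We have $P_1\cup P_2\subseteq P_0$ and $j_0\le\min(j_1,j_2)$. For $i=1,2$, the index $r_i$ is the least positive integer outside $P_i$, so $r_i\le m$. If $j_i=0$, the slot leaves $P_i$ unchanged. Otherwise $j_i\notin P_i$, and the slot adds the single element $j_i$ to $P_i$ with probability $p_i$, where $p_0=u$.

*Proof.* The first statement follows from $V_1,V_2\subseteq V_0$. By Gaussian elimination, $|P_i|=\dim V_i$, and $P_i$ contains $1,\dots,k$ exactly when $V_i$ contains the first $k$ unit vectors. If $j_i$ were in $P_i$, we could cancel the top coefficient, contrary to the minimality of $j_i$. Adding $\mathbf v$ to $V_i$ therefore adds $j_i$ to $P_i$, and by the dimension count it adds nothing else. ∎

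Thus $U_i$ makes a delivery exactly when it receives a slot with $j_i=r_i$.

**Claim 2 (Counting Slots).** Fix $i\in\{1,2\}$ and put $M=\lfloor\tau_in\rfloor$. Among the first $n$ slots, the expected numbers with
$$1\le j_i\le M,\qquad 1\le j_0\le M,\qquad j_i=r_i,\qquad r_i<j_i\le M$$
are, respectively and up to $o(n)$,
$$\tau_in/p_i,\qquad \tau_in/u,\qquad \sigma_in/p_i,\qquad(\tau_i-\sigma_i)n/p_i .$$

*Proof.* The ratios in (2) are bounded, so they converge in mean. In particular $\mathbb E|r_i(n)-M|=o(n)$. Hence $P_i$ and $P_0$ each contain $M-o(n)$ of the first $M$ indices on average, and Claim 1 gives the first two counts. The third follows from the definition of $\sigma_i$. Deliveries with $r_i>M$ number $o(n)$ on average, so the fourth follows by subtraction. ∎

## III. Equal Throughput for Both Users

### A. Coding Schemes

The codes in this section work on a block of $N$ packets until both users have all of them, and then start the next block. Every useful reception decodes exactly one packet. Let $T$ be the duration of a block, and let $O_i$ be the number of its packets that $U_i$ decodes out of order. By the renewal-reward theorem,
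$$X_0=u\Big(\frac{\mathbb ET}N-\frac1{p_1}\Big),\qquad X_i=\frac{u\,\mathbb EO_i}{p_iN}. \tag{4}$$
Alternating blocks of different codes therefore gives convex combinations of their loss vectors.

The *ARQ code* repeats each packet until both users have it. The next code is the fixed-priority code of [1], cut into blocks.

**Definition 5 (Priority Code for $U_i$).** Send each packet in turn until some user receives it. If only $U_i$ receives it, it joins the other user's *backlog*. If only the other user receives it, repeat it until $U_i$ receives it. In each such *repair slot*, add the oldest backlog packet, if there is one. At the end of the block, *flush* the backlog by retransmitting it in order.

The ARQ code wastes the slots in which $U_1$ waits for $U_2$. The following code fills those slots with packets from later in the stream. It first creates side information and then exploits it, as in the two-phase scheme of [8].

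**Definition 6 (Prefetching Code).** Let $b<c$. Split the block into consecutive segments $S_1,S_2,S_3$ of lengths $(1-\rho)N$, $\rho^2N$ and $\rho(1-\rho)N$, rounded to integers.

1. Send each packet of $S_3$ until some user receives it.
2. Run ARQ on $S_1$. Whenever only $U_1$ has the current packet, add to it a packet of $S_3$ that $U_1$ lacks, if there is one. Afterwards, send $U_1$ whatever it still lacks from $S_3$.
3. Run the priority code for $U_2$ on $S_2$, without the flush.
4. Send $s_{r_1}+s_{r_2}$ until one user completes the block. Then serve the other user in order.

**Claim 3 (Losses of the Codes).** As $N\to\infty$, the loss vectors are at most the following.

| Code | $(X_0,X_1,X_2)$ |
|---|---|
| ARQ | $(y,0,0)$ |
| Priority for $U_1$ | $(0,0,b/c)$ |
| Priority for $U_2$ | $(0,1,0)$ |
| Prefetching | $\bar X=(0,\ \rho(1+z),\ \rho(1-\rho))$ |

*Proof.* ARQ uses $(1+x+y)/u$ slots per packet on average and decodes everything in order. In the other cases, the $o(N)$ terms are in mean and come from the law of large numbers.

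*Priority for $U_1$.* Suppose a packet needs repair, and let $Z$ be the number of its repair slots that $U_2$ receives. Then $\Pr(Z\ge k)=(p_2/u)(c/u)^{k-1}$ for $k\ge1$. Hence $\mathbb EZ=p_2/p_1$ and $\mathbb E[Z-k\mid Z\ge k]=x$.

The backlog size $Q$, observed between packets, is a random walk reflected at zero. Its mean step before reflection is
$$\frac bu-\frac cu\cdot\frac{p_2}{p_1}=\frac{b-c}{p_1}\le0 .$$
The flush thus takes $o(N)$ slots, and $\mathbb ET=N/p_1+o(N)$. Also $O_1=0$.

Let $\phi(0)=0$ and $\phi(Q)=Q+x$ for $Q\ge1$. By the formula for the mean overshoot of $Z$, the mean change of $\phi$ is $(b-c)/p_1$ when $Q\ge1$. It is $b/p_1$ when $Q=0$. Since $\phi\ge0$, on average at most $bN/c$ packets start with $Q\ge1$. Only these can be decoded out of order by $U_2$, each with probability $p_2/u$. So $X_2\le b/c$.

*Priority for $U_2$.* The mean step is now $(c-b)/p_2=p_1z/u$. The flush takes $zN/u+o(N)$ slots, so $\mathbb ET=(1+y+z)N/u+o(N)=N/p_1+o(N)$. Here $O_2=0$. User $U_1$ can decode a packet out of order only when that packet is first received by some user. Hence $\mathbb EO_1\le p_1N/u$.

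*Prefetching.* After step 1, user $U_1$ lacks $c\rho(1-\rho)N/u+o(N)$ packets of $S_3$, all known to $U_2$. In step 2, it receives on average $p_1y/u=c\rho/u$ waiting slots per packet of $S_1$. These totals agree, so only $o(N)$ packets are left over.

After step 3, user $U_1$ lacks only packets of $S_2$ and user $U_2$ only packets of $S_3$. Each has what the other lacks. Up to $o(N)$, they need $\rho^2zN/u$ and $\rho(1-\rho)yN/u$ slots respectively, and these numbers are equal. Adding the four steps gives
$$\frac{u\,\mathbb ET}{N}\to\rho(1-\rho)+(1-\rho)(1+x+y)+\rho^2(1+y)+\rho(1-\rho)y=1+x .$$
So $X_0\to0$.

User $U_2$ decodes out of order only in step 1, which gives $X_2\to\rho(1-\rho)$. User $U_1$ does so at most on all of $S_3$ and on an expected fraction $p_1/u$ of $S_2$. In the limit, $X_1\le\rho(1-\rho)(1+x)+\rho^2=\rho(1+z)$. ∎

To describe the mixtures of these codes, put
$$w^*=\frac{(c-2b)^+}{1+z},\qquad \mu_1^*=b+w^*z,\qquad\mu_2^*=c+(c-2b)^+x. \tag{5}$$
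Let $\mathcal E$ consist of the zero tuple and all nonnegative equal-throughput tuples with $X\ge0$ and
$$bX_1+\mu_2^*X_2+p_2X_0\ge b, \tag{6}$$
$$\mu_1^*X_1+cX_2+p_2X_0\ge b. \tag{7}$$
Define $\mathcal E_0\subseteq\mathcal E$ in the same way from the single inequality
$$bX_1+cX_2+p_2X_0\ge b. \tag{8}$$
Multiplying by $\tau$ makes all these constraints linear in the tuple, so both sets are compact polytopes. They coincide when $c\le2b$.

**Proposition 1 (Inner Bound).** We have $\mathcal E\subseteq\mathcal R$. Required-packet codes suffice for $\mathcal E_0$.

*Proof.* Since $p_2y=b$, the first three vectors in Claim 3 are the intercepts of (8) with the axes. This proves the statement for $\mathcal E_0$.

Now let $c>2b$. Then $\mu_2^*=x(p_2-b)$, $\mu_1^*(1+z)=b+(c-b)z$ and $\bar X_2=\rho z/x$. At $\bar X$, the left sides of (6) and (7) therefore both equal $\rho(b+p_2z)=b$. In the plane $X_0=0$, every nonnegative solution thus dominates a point of the polygonal line from $(0,0,b/c)$ through $\bar X$ to $(0,1,0)$.

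A solution with $0<X_0<y$ is a convex combination of $(y,0,0)$ and a solution in that plane. A solution with $X_0\ge y$ dominates $(y,0,0)$. ∎

### B. Drift Analysis of Packet Decoding

The converse follows the usual verification method for average-cost control [10]. We assign a cost to each slot, and find a potential whose expected decrease never exceeds that cost. The potential must also account for information sent arbitrarily far ahead.

**Claim 4 (Drift Bound).** Let $0\le w\le bp_2/u$, and let $\mu_1,\mu_2,\gamma,\gamma_1,\gamma_2\ge0$. Put
$$\theta=p_1p_2/u-w,\qquad\lambda=b+wz,\qquad\kappa=\mu_1+p_1\gamma,\qquad\eta=w+p_2\gamma_2 .$$
Suppose that
$$\mu_1\ge\lambda,\qquad\mu_2\ge\max(c,\eta),\qquad\eta+\theta\ge c,\qquad p_1\gamma\ge\theta, \tag{9}$$
$$\kappa=p_2-w+p_1\gamma_1, \tag{10}$$
$$\mu_1+\eta\ge\lambda+c\gamma, \tag{11}$$
$$c\gamma_1+b\gamma_2\le p_2. \tag{12}$$
Then every code with $\tau_1=\tau_2=\tau>0$ satisfies $\mu_1X_1+\mu_2X_2+p_2X_0\ge b$.

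*Proof.* Fix $n$ and put $M=\lfloor\tau n\rfloor$. At the start of a slot, divide the positive indices into three zones. An index $j$ is *near* if $j\le\min(m,M)$, *middle* if $m<j\le M$, and *far* if $j>M$.

Call the elements of $P_0\setminus P_i$ the *debts* of $U_i$. Let $G_i,H_i,K_i$ count its near, middle and far debts, and write $G=(G_1,G_2)$.

*The potential.* Note that $\theta\ge0$, and that $\theta z=c-\lambda$ by (1). Define
$$\Lambda(G)=\frac cu+\theta\Big(\frac{G_2}{p_2}-\frac{G_1}{p_1}\Big),\qquad h(G)=\begin{cases}0,&G=(0,0),\\ \max\{\Lambda(G),\,w/p_1\},&\text{otherwise.}\end{cases}$$
We have $\Lambda(1,0)=w/p_1-a/u$ and $\Lambda(1,1)=\lambda/u$. The assumption $w\le bp_2/u$ says exactly that $\lambda/u\ge w/p_1$. Hence
$$h(1,0)=\frac w{p_1},\qquad h(0,1)=1-\frac w{p_2},\qquad b\,h(0,1)+c\,h(1,0)=\lambda=u\,h(1,1). \tag{13}$$
It follows that for every $G$,
$$0\le h(G_1,G_2+1)-h(G)\le1-\frac w{p_2},\qquad-\frac\theta{p_1}\le h(G_1+1,G_2)-h(G)\le\frac w{p_1}. \tag{14}$$

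The potential is
$$\Psi=h(G)-\gamma H_1-\gamma_1K_1-\gamma_2K_2,$$
and the cost of a slot is
$$C=\sum_{i=1}^2\mu_i\mathbf 1[r_i<j_i\le M]+(p_2-w)\mathbf 1\big[j_1\notin[1,M]\big]+w\,\mathbf 1\big[j_2\notin[1,M]\big]-\lambda\,\mathbf 1[1\le j_0\le M].$$
We show that $C+\mathbb E\Delta\Psi\ge0$, conditionally on any history and any transmitted vector.

When $m$ advances, some middle debts become near. By (14) and $p_1\gamma\ge\theta$, this cannot decrease $\Psi$. We may therefore keep the zones fixed during the slot.

By Claim 1, the debt counts then change as follows. If some user receives a fresh slot, each user gains one debt in the zone of $j_0$. If $U_i$ receives a slot with $j_i>0$, it loses one debt in the zone of $j_i$.

Let $D$ be the expected change of $h(G)$. Collecting the other terms and using (10), we must prove
$$\chi_1+\chi_2+D\ge\chi_0, \tag{15}$$
where $\chi_i$ depends on $j_i$ as follows.

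| Target $j_i$ | $\chi_1$ | $\chi_2$ | $\chi_0$ |
|---|---|---|---|
| zero | $p_2-w$ | $w$ | $0$ |
| near | $\mu_1\mathbf 1[j_1\ne r_1]$ | $\mu_2\mathbf 1[j_2\ne r_2]$ | $\lambda$ |
| middle | $\kappa$ | $\mu_2$ | $\lambda+u\gamma$ |
| far | $\kappa$ | $\eta$ | $u(\gamma_1+\gamma_2)$ |

The hypotheses give $\kappa\ge\max(p_2-w,\ \mu_1+\theta)$ and $\mu_2\ge\eta\ge w$.

*Case 1: $j_0=0$.* Here $\chi_0=0$, and a near target $j_i$ is a debt of $U_i$.

- If neither $j_1$ nor $j_2$ is near, then $D=0$.
- If only $j_2$ is near, then $D\ge-(p_2-w)\ge-\chi_1$ by (14).
- If only $j_1$ is near, then $D\ge-w\ge-\chi_2$ by (14).
- If both are near, then $G\ge(1,1)$ and $\Lambda$ has zero mean change. For $G\ne(1,1)$ the next state is nonzero, so $D\ge0$ by convexity. For $G=(1,1)$, (13) gives $D=0$.

*Case 2: $j_0$ is far.* Then $j_1$ and $j_2$ are far, and $D=0$. By (10) and (12),
$$\kappa+\eta-u(\gamma_1+\gamma_2)=p_2-c\gamma_1-b\gamma_2\ge0 .$$

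*Case 3: $j_0$ is middle.* Then $j_1$ and $j_2$ are middle or far, and $D=0$. By (11), $\chi_1+\chi_2\ge\kappa+\eta\ge\lambda+u\gamma$.

*Case 4: $j_0$ is near.* Then $j_0=m\le M$ and $\chi_0=\lambda$. Put $e_i=\mathbf 1[j_i>m]$, so that $\chi_1\ge\theta e_1$.

If $e_1=e_2=0$, then $G_1$ rises by one with probability $c$ and $G_2$ rises by one with probability $b$. If $e_i=1$, then $G_i$ also rises by one whenever $U_i$ receives. Neither coordinate decreases. There are three possibilities.

- Suppose $G=(0,0)$. By (13) and (14), $D\ge\lambda-\theta e_1$, which gives (15).
- Suppose $G_2\ge1$ and $\Lambda(G)\ge w/p_1$. Then $D$ is at least the mean change of $\Lambda$, which is $\lambda-c+\theta e_2-\theta e_1$. Since $r_2<m$, (9) gives $\chi_2+\theta e_2\ge c$. So (15) holds.
- In every other state, $G_1\ge1$ and $h(G)=w/p_1$, so $D\ge0$. Since $r_1<m$, we have $\chi_1\ge\mu_1\ge\lambda$.

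*Summation.* Initially $\Psi=0$. After $n$ slots, $\Psi\le h(G)\le1+G_2$ and $G_2\le(M+1-r_2(n))^+$. The last quantity has mean $o(n)$. The expected total cost is therefore at least $-o(n)$. By Claim 2,
$$\sum_{i=1}^2\mu_i\frac{\tau-\sigma_i}{p_i}+(p_2-w)\Big(1-\frac\tau{p_1}\Big)+w\Big(1-\frac\tau{p_2}\Big)\ge(b+wz)\frac\tau u .$$
The terms in $w$ cancel, because $1/p_1-1/p_2=z/u$. Multiplying by $u/\tau$ completes the proof. ∎

### C. Bounds on the Trade-off

**Proposition 2 (Outer Bound).** Let $\epsilon=(w^*-bp_2/u)^+\,p_1y/u$. Every code with equal positive throughputs satisfies (6) and
$$(\mu_1^*+\epsilon)X_1+cX_2+p_2X_0\ge b. \tag{16}$$
If it is a required-packet code, it also satisfies (8).

*Proof.* For (6), apply Claim 4 with $w=0$, $\mu_1=b$, $\mu_2=\mu_2^*$ and
$$\gamma=\max\Big\{\frac{p_2}u,\frac{p_2-b}{p_1}\Big\},\qquad\gamma_1=\gamma-\frac{p_2-b}{p_1},\qquad\gamma_2=\frac{c\gamma}{p_2}.$$
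Then $\eta=c\gamma$, and (10) and (11) hold with equality. Condition (9) holds because $\mu_2^*=c\max\{1,(p_2-b)/p_1\}$ and $\eta+\theta\ge(c+p_1)p_2/u=p_2$.

It remains to check (12). If $\gamma=(p_2-b)/p_1$, its left side is $xy(p_2-b)\le p_2$. Otherwise $\gamma_2=c/u$ and $\gamma_1=(bu-cp_2)/(up_1)\le b/u$. The left side is then at most $2bc/u\le c\le p_2$.

If $c\le2b$, then (16) is the same as (6). If $c>2b$, take
$$w=\min\Big\{w^*,\frac{bp_2}u\Big\},\qquad\gamma=1+\frac{(w^*-w)(1+z)}u,\qquad\gamma_1=0,\qquad\gamma_2=\frac{c-w}{p_2},$$
with $\mu_1=\lambda+c(\gamma-1)$ and $\mu_2=c$. Then $\eta=c$ and $\gamma\ge1$, so (9), (11) and (12) are immediate. Condition (10) holds because
$$\kappa=\lambda+u\gamma-c=b+wz+p_1+(c-2b)-w(1+z)=p_2-w .$$
Thus $\mu_1=p_2-w-p_1\gamma$. As a function of $w$, this equals $\mu_1^*$ at $w^*$ and has slope $-1+p_1(1+z)/u=-p_1y/u$. Hence $\mu_1=\mu_1^*+\epsilon$, which proves (16).

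A required-packet code always has $j_1,j_2\le m$, so $P_0=\{1,\dots,m-1\}$. There are no middle debts or middle targets. Repeat the proof of Claim 4 with $w=0$, $\mu_1=b$, $\mu_2=c$ and $\Psi=h(G)$. The far row of the table becomes $(p_2,0,0)$, so Cases 1 and 2 still hold. Case 3 does not occur. In Case 4 we have $e_1=e_2=0$, and only $\mu_1\ge\lambda$ and $\mu_2\ge c$ are needed. This gives (8). ∎

## IV. Higher Throughput for One of the Users

### A. Coding Scheme

Let $\mathcal U$ be the segment of tuples
$$\Big(\frac{p_1(u-t)}c,\ \frac{p_1(u-t)}u,\ t,\ t\Big),\qquad p_1\le t\le p_2 .$$

**Claim 5 (Letting the Stronger User Lead).** We have $\mathcal U\subseteq\mathcal R$, and required-packet codes suffice.

*Proof.* The endpoint $t=p_1$ has loss vector $(0,1,0)$ and lies in $\mathcal E_0$. For $t>p_1$, run the priority code for $U_2$ forever, without a flush. After each packet, insert an i.i.d. number of extra slots with mean $1/t-1/p_2$. In these slots send the oldest backlog packet, or zero if there is none. Then $\tau_2=\sigma_2=t$.

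On average, $U_1$ receives $p_1(1/t-1/u)$ repair or extra slots per packet. This is less than the probability $c/u$ that a packet joins the backlog. The backlog thus tends to infinity almost surely. Eventually these receptions are exactly the deliveries of $U_1$, so $\sigma_1=p_1(1-t/u)$.

Each delivery advances $r_1$ to the next backlog packet. Packets that join the backlog have density $c/u$ in the stream, so $\tau_1=u\sigma_1/c$. ∎

### B. Bound on the Trade-off

**Proposition 3 (Unequal Throughputs).** The tuple of every code with $\tau_1\ne\tau_2$ is dominated by a point of $\mathcal U\cup\mathcal E_0$.

*Proof.* First let $\tau_2>\tau_1$. Let $f$ be a subsequential limit of the expected fraction of fresh slots. We claim that
$$uf\ge\tau_2,\qquad uf+x\tau_1\le u,\qquad uf+y\tau_2\le u,\qquad f+\frac{\sigma_1}{p_1}\le1,\qquad\sigma_1\le cf. \tag{17}$$
The first inequality follows from Claim 2. For the next two, take $M=\lfloor\tau_in\rfloor$. No slot has both $j_0>M$ and $1\le j_i\le M$. Claim 2 then gives $f-\tau_i/u+\tau_i/p_i\le1$.

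A fresh slot with $j_1=r_1$ has $r_1\ge j_0\ge m\ge r_2$. The probability that $r_1\ge r_2$ tends to zero. On average, therefore, all but $o(n)$ of the slots with $j_1=r_1$ are stale, which gives the fourth inequality.

Finally, $|P_0|-|P_1|$ is nonnegative. Its mean change is $c$ in a fresh slot, $-p_1$ in a stale slot with $j_1>0$, and zero otherwise. This gives the fifth.

If $\tau_2>p_1$, the first, second and fourth inequalities show that the point of $\mathcal U$ with $t=\tau_2$ dominates the tuple.

If $\tau_2\le p_1$, consider the dominating tuple $(\tau_2,\sigma_1,\tau_2,\tau_2)$. Its loss vector is nonnegative, and we write it as $(X_0,1-\xi,0)$. If $\xi\le0$, then (8) holds. Otherwise, substituting $\sigma_1=\tau_2(c+\xi p_1)/u$ into the last three inequalities of (17) gives
$$\frac u{\tau_2}\ge\frac{uf}{\tau_2}+\max(x,y)\ge1+\frac\xi x+\max(x,y).$$
Hence $X_0\ge\xi/x\ge\xi y$, and (8) holds again.

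Now let $\tau_1>\tau_2$. The proof of (17) did not use $b\le c$, so we may exchange the users in it. Since $\tau_1\le p_1$, the dominating tuple $(\tau_1,\tau_1,\tau_1,\sigma_2)$ has a nonnegative loss vector $(X_0,0,1-\xi)$. If $\xi>0$, the same calculation gives $X_0\ge\xi/y\ge\xi y$. Since $c\ge b$, (8) holds for either sign of $\xi$. ∎

## V. The Throughput-Smoothness Region

### A. Main Result

Let $\mathcal R^*$ be the set of nonnegative vectors dominated by a point of $\mathcal E\cup\mathcal U$. Define $\mathcal R_0$ in the same way from $\mathcal E_0\cup\mathcal U$. Both sets are closed.

**Theorem 1 (Two-User Region).** For linear codes and $0<b\le c$, the following hold.

1. We have $\mathcal R^*\subseteq\mathcal R$, with equality whenever
$$\frac cb\le2+\frac{p_2}{p_1}-\frac bu. \tag{18}$$
In particular, $\mathcal R=\mathcal R^*$ whenever $c\le3b$.
2. On every channel, replacing $\sigma_2$ by $(\sigma_2-p_1/243)^+$ maps $\mathcal R$ into $\mathcal R^*$.
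3. The region of required-packet codes is exactly $\mathcal R_0$. It equals $\mathcal R$ if and only if $c\le2b$.

*Proof.* *Part 1.* The inclusion is Proposition 1 and Claim 5. Since $p_2(1+z)/u=p_2/p_1-b/u$, condition (18) is equivalent to $\epsilon=0$. In that case Propositions 2 and 3 give the converse.

Condition (18) clearly holds for $c\le2b$. For $c>2b$,
$$\frac{p_2}{p_1}-\frac bu=1+\frac{c-b}{p_1}-\frac bu\ge1, \tag{19}$$
so it holds whenever $c\le3b$.

*Part 2.* It suffices to treat a code with equal positive throughputs when $\epsilon>0$. Then $c>3b$, and only (7) can fail.

Suppose $X_1\ge\bar X_1$. If $X_2\ge\bar X_2$, then (7) holds because $X\ge\bar X$. If $X_2<\bar X_2$, the left side of (7) is at least that of (6), because their difference $(\mu_1^*-b)X_1-(\mu_2^*-c)X_2$ vanishes at $\bar X$. So (7) holds in this case too.

Suppose $X_1<\bar X_1$. By (16), inequality (7) holds after $X_2$ is increased by
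$$\frac{\epsilon\bar X_1}c=\frac{\rho^2}u\Big(w^*-\frac{bp_2}u\Big)(1+z)\le\frac{\rho^2(c-3b)}u,$$
where we used (19). Write $\beta=b/c$, so that $\rho=\beta p_1/p_2$. The corresponding decrease of $\sigma_2$ is at most
$$\tau\,\beta^2(1-3\beta)\,\frac{p_1}{p_2}\,\frac{p_1c}{u^2}\le p_1\cdot\frac4{243}\cdot\frac14,$$
since $u=p_1+c$. If this would make $\sigma_2$ negative, set it to zero. The resulting tuple is dominated by the one with loss $(0,0,b/c)$.

*Part 3.* The first statement follows from Propositions 1–3 and Claim 5. If $c\le2b$, then $\mathcal R_0=\mathcal R^*=\mathcal R$.

If $c>2b$, then $\bar X$ meets (6) with equality, while $\mu_2^*>c$ and $\bar X_2>0$. So $\bar X$ violates (8). Any point of $\mathcal E_0\cup\mathcal U$ dominating its tuple has $\tau_1=p_1$. Such a point lies in $\mathcal E_0$ and has loss at most $\bar X$, which is impossible. ∎

For example, take independent erasures with $p_1=1/2$ and $p_2=3/4$, so that $c=3b$. At $\tau_1=\tau_2=1/2$ and $\sigma_1=151/378$, the optimal $\sigma_2$ is $23/54$. Required-packet codes reach only $22/54$.

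More generally, let $c>2b$ and fix $X_0=0$ and $X_1=\bar X_1$. By (6) and (8), prefetching is optimal there, and it reduces $X_2$ by the factor $\mu_2^*/c=(p_2-b)/p_1$. This factor can be arbitrarily large.

### B. Comparison with Earlier Claims

The following consequences do not need condition (18).

*The weaker user has priority.* If $\tau_1=\sigma_1=p_1$, then (16) and Proposition 3 give
$$\tau_2\le p_1,\qquad\sigma_2\le p_1\Big(1-\frac{bp_2}{cu}\Big).$$
These are the values computed in [1]. They are thus optimal among all linear codes.

*The stronger user has priority.* If $\tau_2=p_2>p_1$, then Claim 5 and Proposition 3 show that the best pair for $U_1$ is
$$(\tau_1,\sigma_1)=(p_1b/c,\ p_1b/u).$$
For independent erasures, [1] reports the larger values $p_1$ and $p_1(1-p_2)/(2-p_2)$, in the present labeling. That calculation counts every innovative packet as delivered, and applies stationary ratios to a transient chain. Under Definition 1 no code has $(\tau_1,\tau_2)=(p_1,p_2)$ when $p_1\ne p_2$. The throughput constraint $x\tau_1+\tau_2\le u$ behind this is the known one for nested messages [9].

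*Randomization and time-sharing.* Conjecture 1 of [1] says that choosing among threshold codes at random in each slot performs the same as time-sharing. This is false. Let $b<c$ and mix, with positive weights, ARQ and the priority code for $U_1$. These are the $(1,1)$ and $(\infty,1)$ codes of [1]. Time-sharing them meets (8) with equality.

The randomized code always has $G_1\le1$. From any state, three priority slots received only by $U_1$ lead to $G_1=0$ and $G_2\ge2$. The ARQ rule then sends $s_{r_2}$ alone. Such slots thus form a positive expected fraction of the first $M$ slots. In the proof of (8), each has slack $p_2-\theta=p_2c/u>0$ in (15). The randomized code therefore cannot meet (8) with equality.

## VI. Concluding Remarks

For two users and linear codes, we determined the throughput-smoothness region under condition (18), which covers all odds ratios up to three. Up to odds ratio two, ARQ and priority codes suffice. Above two they do not, and the prefetching code supplies a new optimal point.

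When (18) fails, we have not proved inequality (7), and a gap of at most $p_1/243$ in $\sigma_2$ remains. The obstacle is the restriction $w\le bp_2/u$ in Claim 4. Removing it appears to need a potential that records where the prefetched packets lie, as well as how many there are. Our bounds do not cover nonlinear codes or codes that split packets, and the region for three or more users remains open.
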